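# WHEN ONE PHASE SUFFICES: THE STRENGTH OF A COVERING MATRIX UNDER ARBITRARY DEMANDS

Claude

*Autonomous unpublished manuscript*

We ask for which 0–1 matrices a single phase of the primal-dual method approximates the covering problem well for every right-hand side. Columns may be repeated, and the valid inequalities must be nonnegative and chosen independently of the costs. We introduce a parameter $\sigma(A)$ that is attainable as a worst-case ratio and cannot be beaten once unit columns are allowed. It lies within a factor $e$ of a spectral radius, and it is exactly the same for $A$ and its transpose. We then identify a configuration in the incidence graph, called a spindle. If all spindles have width at most $\theta$, one linear program generates inequalities of strength $O(\theta^2)$, and this order is best possible. For classes closed under submatrices and series reductions, $\sigma$ is bounded if and only if the width of spindles is bounded.

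---

Bertsimas and Teo (1998) showed that a primal-dual algorithm for a covering problem is governed by the **strength** of its valid inequalities, the largest factor by which a minimal solution oversatisfies one of them. For right-hand sides larger than one they found the available inequalities weak. Following Williamson et al. (1995), they ran the algorithm in phases and lost the harmonic factor $\mathcal H(b_{\max})$, even for matrices with consecutive ones. We ask what property of the matrix makes phases necessary.

Single-phase guarantees are known for matrices with bounded row sums (Hall and Hochbaum 1986; see also Koufogiannakis and Young 2013) and for covering by intervals (Bar-Noy et al. 2001). Peis et al. (2017) give sufficient conditions for a related greedy method. Bar-Yehuda and Rawitz (2005) prove the framework equivalent to local ratio, and Borodin et al. (2011) give lower bounds for particular problems in a different model. For geometric matrices, LP rounding can avoid the dependence on the demands (Chekuri et al. 2009, Bansal and Pruhs 2016). We know of no earlier condition that is both necessary and sufficient for a single phase to work.

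Our results concern 0–1 matrices and nonnegative inequalities that do not depend on the costs.

1. One phase attains the ratio $\sigma(A)$. With unit columns appended, the best ratio lies between $\sigma(A)$ and $\sigma(A)+1$. Up to a factor $e$, $\sigma(A)$ is a spectral radius defined by the identity submatrices of $A$.
2. For every $A$ we have $\sigma(A)=\sigma(A^{T})$. Hence a guarantee for covering points by sets, with singletons allowed, transfers without loss to hitting those sets by points. In general the transfer is an existence statement. The symmetry fails for unit demands.
3. If the spindles of $A$ have width at most $\theta$, one phase attains the ratio $588\,\theta^2$ in polynomial time, whatever the size of $A$ and $b$. The quadratic bound on $\sigma$ is tight. In classes closed under submatrices and series reductions, wide spindles are the only obstruction to bounded $\sigma$.

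Sections 1, 2 and 3 prove these statements in turn, and Section 4 lists open problems.

## 1. THE STRENGTH OF A MATRIX

Throughout, $A$ is an $m\times n$ 0–1 matrix with no zero row or column. We write $j\in i$ when $a_{ij}=1$. The problems *generated by* $A$ are the feasible programs

$$IZ=\min\{cx:\ \hat Ax\ge b,\ x\in\{0,1\}^N\},$$

where $c\ge0$, $b$ is integral, and every column of $\hat A$ is a copy of a column of $A$. This class is reducible: fixing a variable at 1 gives another member.

We recall Algorithm $\mathcal{PD}$ of Bertsimas and Teo. While some residual demand is positive, it takes an inequality $\alpha x\ge\beta$ valid for the residual problem. It subtracts from $c$ the largest multiple of $\alpha$ that keeps $c\ge0$, and fixes at 1 a variable with $\alpha_j>0$ whose cost is now zero. At the end it deletes superfluous variables in reverse order, leaving a solution of cost $Z_H$.

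The strength of $\alpha x\ge\beta$ is the maximum of $\alpha w/\beta$ over minimal solutions $w$ of the residual problem. Their Theorem 1 states that if all strengths are at most $\lambda$, then $Z_H$ is at most $\lambda$ times the minimum of $cx$ over the vectors $x\ge0$ that satisfy the inequalities used.

A *rule* assigns to each residual system a valid inequality with $\alpha\ge0$ and $\beta>0$, without reference to $c$. Cutting planes are permitted, and the rule need not be efficient. Let $R(A)$ be the infimum of the $\lambda$ for which some rule guarantees $Z_H\le\lambda\, IZ$ on all problems generated by $A$. In the matrix $[A\ I]$, the unit columns model penalties for unmet demand.

**Definition 1.** For real $b\ge0$, a vector $x\in\mathbb R^n_+$ is *$b$-lean* if every column $j$ with $x_j>0$ lies in a row $i$ with $(Ax)_i\le b_i$. Let $L(b)$ be the set of these vectors. For $\alpha\ge 0$ put

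$$V_A(b,\alpha)=\max_{x\in L(b)}\alpha x .$$

For $b\ne0$ put $\sigma(A,b)=\min\{V_A(b,uA):u\ge0,\ ub=1\}$. The *strength of* $A$ is $\sigma(A)=\sup_b\sigma(A,b)$.

The set $L(b)$ is a finite union of polytopes. It is closed downward, grows with $b$, and scales with $b$. We may always take $u_i=0$ where $b_i=0$. The minimax theorem gives

$$\sigma(A,b)=\max\{\lambda:\ A\bar x\ge\lambda b\ \text{ for some }\bar x\in\operatorname{conv}L(b)\}.\tag{1}$$

A formula of this kind describes the local pooling factor of greedy scheduling (Joo et al. 2009).

**Theorem 1.** $R(A)\le\sigma(A)\le R([A\ I])\le\sigma(A)+1$. *Both upper bounds hold relative to the LP relaxation with $0\le x\le1$.*

**Proof.** Replace negative residual demands by zero. In a minimal solution every chosen column lies in a tight row, so counting the chosen copies of each column gives a $b$-lean vector. The combination of rows with the optimal multipliers $u$ therefore has strength at most $\sigma(A,b)$. It is valid for the LP relaxation, which proves the first inequality.

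With unit columns present, the other columns of a minimal solution still form a $b$-lean vector. The unit columns contribute at most $b_i$ to row $i$. Thus the same multipliers prove the last inequality.

For the middle one, take a rational $\lambda$ with $0<\lambda<\sigma(A)$. By (1), there are $b\neq 0$ and $b$-lean vectors $x^1,\dots,x^K$ whose average $\bar x$ satisfies $A\bar x\ge\lambda b$. Since there is slack, we may round the $x^k$ down and the positive entries of $b$ up to rationals. After scaling, $b$, all $x^k$, and $y=\bar x/\lambda$ are integral.

Take an instance with sufficiently many copies of every column of $[A\ I]$. Any choice of $y_j$ copies of each column $j$ is feasible. Any choice of $x^k_j$ copies of each column $j$, completed by $(b-Ax^k)^+_i$ copies of each unit column $i$, is feasible and minimal.

Let $\alpha x\ge\beta$ be the first inequality of a rule, and let $\beta^*>0$ be the minimum of $\alpha$ over feasible solutions. Let $\bar\alpha_j$ be the mean coefficient of the copies of column $j$. Choosing copies at random shows that $\beta^*\le\bar\alpha y$, and that some minimal solution $w$ has

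$$\alpha w\ge\bar\alpha\bar x\ge\lambda\beta^*.$$

As in Theorem 2 of Bertsimas and Teo, set $c=\alpha$ on the support of $w$ and $c=\alpha+\gamma$ elsewhere, with $\gamma>0$. The first stage selects a variable of $w$ and leaves cost zero exactly on the support of $w$. Every later inequality has a positive coefficient on an unselected variable of $w$. So only variables of $w$ are selected, and the output is $w$. Finally $IZ\le\beta^*+\gamma N$, and we let $\gamma\to0$. □

### 1.1. A Spectral View

An *induced matching* is a set of row-column pairs $(i,j)$ that form the diagonal of an identity submatrix of $A$, in some order. We represent it by the $n\times m$ 0–1 matrix with $X_{ji}=1$ on these pairs. Let $\mathcal M$ be the convex hull of these matrices, and let $\rho(A)$ be the largest spectral radius of $AX$ over $X\in\mathcal M$.

**Lemma 1.** *For every $x\in\operatorname{conv}L(b)$ there is $X\in\mathcal M$ with $x\le e\,Xb$.*

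**Proof.** We may assume $x\in L(b)$, and we consider only columns with $x_j>0$. Among the rows $i$ with $j\in i$ and $(Ax)_i\le b_i$, let $i(j)$ have the largest demand. Put $z_j=x_j/b_{i(j)}$. If $k\in i(j)$, then $b_{i(k)}\ge b_{i(j)}$. Therefore

$$\sum_{k\in i(j)}z_k\le (Ax)_{i(j)}/b_{i(j)}\le1 .$$

Draw independent Poisson variables $N_j$ with means $z_j$. Keep the pair $(i(j),j)$ if $N_j=1$ and $N_k=0$ for every other $k\in i(j)$. The kept pairs form an induced matching, and each is kept with probability at least $z_j/e$. Let $X$ be the expectation of this matching. □

**Theorem 2.** $\rho(A)\le\sigma(A)\le e\,\rho(A)$.

**Proof.** Let $X\in\mathcal M$ attain $\rho(A)$, and let $b\ge0$ be a Perron vector of $AX$. For an induced matching $X'$, the vector $X'b$ is $b$-lean. Hence $Xb\in\operatorname{conv}L(b)$, and (1) gives $\sigma(A,b)\ge\rho(A)$.

Conversely, for any $b$, (1) and Lemma 1 give $X\in\mathcal M$ with $AXb\ge(\sigma(A,b)/e)\,b$. Since $AX$ is nonnegative, its spectral radius is at least $\sigma(A,b)/e$. □

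## 2. INVARIANCE UNDER TRANSPOSITION

Since $AX$ and $XA$ have the same spectral radius, Theorem 2 places $\sigma(A)$ and $\sigma(A^T)$ within a factor $e$ of each other. We now show that they are equal.

**Lemma 2.** $V_A(b,\alpha)=V_{A^T}(\alpha,b)$. *In particular, $V_A$ is convex in each argument separately.*

**Proof.** By symmetry it suffices to prove "$\le$". Let $x$ attain $V_A(b,\alpha)$, let $J$ be its support, and let $S=\{i:(Ax)_i\le b_i\}$. Every $x'\ge0$ supported on $J$ with $(Ax')_i\le b_i$ for $i\in S$ is $b$-lean. So $x$ maximizes $\alpha x'$ subject to these linear constraints.

Let $v\ge0$, supported on $S$, be an optimal dual solution. Then $vb=\alpha x$, and $(vA)_j=\alpha_j$ for $j\in J$. Obtain $v'$ by setting to zero the coordinates with $b_i=0$.

If $v'_i>0$, complementary slackness gives $(Ax)_i=b_i>0$. Row $i$ therefore contains some $j\in J$, and $(v'A)_j\le\alpha_j$. Thus $v'$ is $\alpha$-lean for $A^T$, and $v'b=\alpha x$.

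Convexity follows because $V_A(b,\cdot)$ and $V_{A^T}(\alpha,\cdot)$ are maxima of linear functions. □

**Theorem 3.** $\sigma(A)=\sigma(A^T)$.

**Proof.** Fix $\lambda>\sigma(A^T)$ and a nonzero $b^*\ge0$. By symmetry it suffices to show $\sigma(A,b^*)<\lambda$. Let $\Delta$ be the simplex of probability vectors on the support of $b^*$.

For $u\in\Delta$, regard $uA\ne0$ as a demand vector for $A^T$. There are multipliers $x\ge0$ with $uAx=1$ and $V_{A^T}(uA,Ax)<\lambda$. By Lemma 2, the vector $b=Ax$ satisfies

$$V_A(b,uA)<\lambda\,ub.\tag{2}$$

For fixed $b$, inequality (2) defines an open subset of $\Delta$. Finitely many of these sets, given by vectors $b^1,\dots,b^K$, cover $\Delta$. Take a continuous partition of unity $\phi_1,\dots,\phi_K$ subordinate to them, and put $b(u)=\sum_k\phi_k(u)b^k$. By convexity in the first argument, $b(u)$ satisfies (2) for every $u$.

On the support of $b^*$ define $g_i(u)=b_i(u)/b^*_i$. By Brouwer's theorem, the map that sends $u$ to the point of $\Delta$ nearest to $u-g(u)$ has a fixed point $u$. This $u$ is supported on the coordinates where $g_i(u)$ takes its minimum value $\mu$. Hence

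$$b(u)\ge\mu b^*,\qquad u\,b(u)=\mu\,ub^*,$$

and $\mu>0$ by (2). Monotonicity and homogeneity give

$$\mu V_A(b^*,uA)\le V_A(b(u),uA)<\lambda\,u\,b(u)=\lambda\mu\,ub^*.$$

Dividing by $\mu\,ub^*$ completes the proof. □

Together with Theorem 1, this compares the algorithms themselves.

**Corollary 1.** *We have $R(A^T)\le R([A\ I])$. Moreover, $R([A\ I])$ and $R([A^T\ I])$ differ by at most one.*

**Remark 1.** The symmetry fails if demands and lean vectors are restricted to be 0–1. Index rows and columns by the vertices of a complete $k$-ary tree of depth $2k$. The row of an internal vertex consists of that vertex and its children. The row of a leaf consists of the leaf and its ancestors at odd depth.

For $b=\mathbf 1$, the columns at even depth form a lean vector, and so do those at odd depth. Their average puts weight $(k+1)/2$ on every row, so the restricted strength is at least $(k+1)/2$.

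For the transpose, let $w$ be a deepest vertex of demand one. The rows of the leaves below $w$ agree on all vertices of demand one, so a lean set uses at most one of them. Only two other rows can contain $w$. The restricted strength is therefore at most 3.

### 2.1. Consecutive and Circular Ones

**Corollary 2.** *If $A$ has consecutive or circular ones in all its columns, or in all its rows, then $\sigma(A)\le2$.*

**Proof.** For columns we use the argument of Bar-Noy et al. Let $r$ be a row of largest demand, and let $x$ be $b$-lean. Each column of $r$ with $x_j>0$ extends from $r$, in one of two directions, to a row $i$ with $(Ax)_i\le b_i$. The columns assigned to one direction all contain the nearest of these rows, so their total weight is at most $b_r$. Thus $(Ax)_r\le2b_r$. The statement for rows follows from Theorem 3. □

So in both consecutive-ones applications of the multiphase algorithm of Bertsimas and Teo, one phase gives the ratio 2 in place of $\mathcal H(b_{\max})$.

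## 3. SPINDLES AND THE NEED FOR PHASES

The *incidence graph* of $A$ joins row $i$ to column $j$ when $j\in i$. A walk may repeat vertices. Its *inner* vertices are those that occur in a position other than the first and the last.

**Definition 2.** A *spindle of width* $t$ consists of a row $r$, a column $q$, and $t$ walks in the incidence graph such that:

- each walk has at least three edges, starts at a column of $r$, and ends at a row containing $q$;
- no inner vertex of one walk is adjacent to a vertex of another.

Let $\theta(A)$ be the largest width of a spindle.

Every vertex of such a walk has an inner neighbor on it, so the walks are vertex-disjoint. Clearly $\theta(A)=\theta(A^T)$. If pairs $(i,j)$ of an induced matching satisfy $j\in r$ and $q\in i$, then the walks $j,i,j,i$ form a spindle. Consequently

$$(AXA)_{rq}\le\theta(A)\quad\text{for all } r,q \text{ and all } X\in\mathcal M.\tag{3}$$

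### 3.1. Generating the Inequalities

Given the residual demands, with negative entries replaced by zero, solve the linear program

$$
\begin{aligned}
(GEN)\quad\min\ &\sum_{r,q}Y_{rq}\\
\text{subject to}\ &\sum_{r:\,j\in r}\ \sum_{q\in i}Y_{rq}\ge (uA)_j\,b_i\quad\text{whenever } j\in i,\\
&ub=1,\quad u_i=0\text{ if }b_i=0,\quad u,Y\ge0 .
\end{aligned}
$$

Then give Algorithm $\mathcal{PD}$ the combination of the residual rows with multipliers $u$. The routine does not need to know $\theta(A)$.

**Theorem 4.** *An optimal solution of $(GEN)$ satisfies $V_A(b,uA)\le588\,\theta(A)^2$. Hence $\sigma(A)\le588\,\theta(A)^2$, and Algorithm $\mathcal{PD}$ attains the ratio $588\,\theta(A)^2$ in polynomial time on all problems generated by $A$.*

Write $\theta=\theta(A)$. Let $\mathcal X$ be the polytope of nonnegative $n\times m$ matrices $X$ such that $X_{ji}=0$ unless $j\in i$, and every entry of $AXA$ is at most 1.

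The next lemma is the main step. It is related in spirit to the theorem of Mader (1995) that large minimum outdegree forces many internally disjoint paths between some two vertices.

**Lemma 3.** *For $X\in\mathcal X$, the spectral radius of $AX$ is at most $216\,\theta$.*

**Proof.** Let $W_k$ be the largest entry of $A(XA)^k$, so that $W_1\le1$. The $(r,q)$ entry is the total weight of the walks $j_1,i_1,\dots,j_k,i_k$ with $j_1\in r$ and $q\in i_k$, where a walk has weight $\prod_sX_{j_si_s}$.

Fix $k\ge2$ with $W_k>0$, and a pair $(r,q)$ attaining $W_k$. Choose one of these walks with probability proportional to its weight. For $1\le s\le k-1$, every fixed column $q'$ and every fixed row $r'$ satisfy

$$\Pr[q'\in i_s]\le\frac{W_sW_{k-s}}{W_k},\qquad \Pr[j_{s+1}\in r']\le\frac{W_sW_{k-s}}{W_k}.\tag{4}$$

Indeed, the prefixes ending in a row $i_s$ that contains $q'$ have total weight at most $W_s$, and the continuations of each have total weight at most $W_{k-s}$. For the second bound, sum first over the prefixes of a given suffix and then over the suffixes.

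Say that two walks *clash* if an inner vertex of one is adjacent to a vertex of the other. Every walk clashes with itself, and among any $\theta+1$ walks two must clash. Motzkin and Straus (1965) proved that two independent, identically distributed vertices of a graph with clique number at most $\theta$ are adjacent with probability at most $1-1/\theta$. Applying this to the graph of nonclashing pairs, we find that two independent walks clash with probability at least $1/\theta$.

A clash means that the row $i_s$ of one walk contains the column $j_{p+1}$ of the other, where $1\le s\le k$, $0\le p\le k-1$ and $(s,p)\ne(k,0)$. Put $d(s)=\min(s,k-s)$. If $d(s)\ge d(p)$, condition on the column and use the first bound of (4) at the index $s$. Otherwise condition on the row and use the second bound at the index $p$.

In both cases the index used lies in $\{1,\dots,k-1\}$. An index $s$ is used at most $2d(s)+1$ times in the first way and at most $2d(s)-1$ times in the second. Counting both orders of the two walks, the union bound gives

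$$W_k\le8\theta\sum_{s=1}^{k-1}d(s)\,W_sW_{k-s}.$$

Let $K=216\,\theta$. We claim that $W_k\le K^{k-1}/k^3$. This holds for $k=1$. Since $s(k-s)\ge d(s)k/2$, induction gives

$$W_k\le8\theta K^{k-2}\,\frac8{k^3}\sum_{s=1}^{k-1}\frac1{d(s)^2}\le\frac{64\pi^2}{3}\,\theta\,\frac{K^{k-2}}{k^3}\le\frac{K^{k-1}}{k^3}.$$

As $(AX)^{k+1}=A(XA)^kX$, the spectral radius of $AX$ is at most $K$. □

**Proof of Theorem 4.** For fixed $u$, the minimization over $Y$ in $(GEN)$ is the dual of $\max\{uAXb:X\in\mathcal X\}$. By the minimax theorem, the value of $(GEN)$ is the largest $\lambda$ such that $AXb\ge\lambda b$ for some $X\in\mathcal X$. By Lemma 3 it is at most $216\,\theta$.

Let $u$ be optimal and let $x$ be $b$-lean. Lemma 1 gives $X\in\mathcal M$ with $x\le e\,Xb$, and $X/\theta\in\mathcal X$ by (3). Therefore

$$uAx\le216\,e\,\theta^2<588\,\theta^2 .$$

The ratio follows as in Theorem 1. Each stage solves one linear program of polynomial size. □

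### 3.2. Tightness

**Theorem 5.** *For every $t\ge1$ there is a matrix with $\theta(A)\le2t+2$ and $\sigma(A)\ge t^2/2$.*

**Proof.** Let $D_0$ consist of $t$ parallel arcs from a source to a sink. Let $D_{h+1}$ consist of $t$ parallel *branches*. Each branch is made of two copies of $D_h$, its *halves*, joined in series at a *middle vertex*. In $D_h$ there are $t^{2^{h+1}-1}$ source-sink paths, each with $2^h$ arcs.

Fix $h\ge1$ and identify the source and the sink of $D_h$ into one vertex $o$. Index rows and columns by arcs, and put $A=I+M$, where $M_{fg}=1$ if $g$ leaves the head of $f$.

The pairs $(f,f)$ with $f$ in an even position along the paths form an induced matching, and so do those in odd positions. Hence $I/2\in\mathcal M$. On the arcs leaving $o$, the matrix $M^{2^h}$ has every column sum equal to the number of source-sink paths. Theorem 2 gives

$$\sigma(A)\ge\tfrac12\bigl(1+t^{2-2^{-h}}\bigr),$$

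which is at least $t^2/2$ for large $h$.

To bound $\theta$, place column $g$ at the tail of $g$ and row $g$ at its head. An edge of the incidence graph either joins the row and column of one arc, or joins a row and a column placed at one vertex. We say that a walk using the edge *occupies* that arc or vertex. A walk passes from one arc to another only at a vertex it occupies. Every edge of a spindle walk has an inner end, so two walks of a spindle never occupy the same arc or vertex.

Consider a spindle with row $r$ and column $q$. Let $y$ be the head of $r$ and $z$ the tail of $q$. Discard the walk that starts at column $r$ and the walk that ends at row $q$, if they exist. We may assume that at least two walks remain.

The remaining walks start at columns placed at $y$ and end at rows placed at $z$. So no inner vertex is a row at $y$ or a column at $z$, and no walk occupies $y$ or $z$. It suffices to find at most $2t$ arcs and vertices such that every walk occupies one of them.

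*Case 1: $y=z$.* Each walk starts on an arc leaving $y$ and ends on an arc entering $y$. If $y=o$, it occupies the middle vertex of one of the $t$ outermost branches. Otherwise $y$ is the middle vertex of a branch, and the walk occupies the sink of that branch.

*Case 2: $y\ne z$.* Directions play no role here, so we may assume that $z$ is the middle vertex of a branch that does not have $y$ in its interior. Followed from $z$, each walk begins in one of the two halves of that branch. If the far end of this half is not $y$, the walk occupies that end. If it is $y$, the walk stays in the half. It then occupies one of the half's $t$ outermost middle vertices, or one of its $t$ arcs if the half is a copy of $D_0$. □

### 3.3. A Dichotomy

Suppose row $i$ has exactly two ones, in columns $j$ and $j'$, and column $j$ has exactly two ones, in rows $i$ and $i'$. A *series reduction* deletes row $i$ and column $j$ and sets $a_{i'j'}=1$. In the incidence graph it shortens a path by two edges.

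**Theorem 6.** *Let $\mathscr C$ be a class of 0–1 matrices closed under series reductions and under taking submatrices with no zero row or column.*

*(a) If $\theta\le t$ throughout $\mathscr C$, then for every $A\in\mathscr C$ one phase attains the ratio $588t^2+1$ in polynomial time on the problems generated by $[A\ I]$.*

*(b) If some member of $\mathscr C$ has $\theta\ge t$, then some $A\in\mathscr C$ has $R([A\ I])\ge\sigma(A)\ge t^{1/5}/5$.*

*In particular, $\sigma$ is bounded on $\mathscr C$ if and only if $\theta$ is.*

**Proof.** Part (a) follows from Theorem 4 and the proof of Theorem 1.

For (b), take a spindle of width $t$ and least total length in the given matrix. Consider one of its walks $p_0,\dots,p_\ell$ with $\ell\ge5$.

No inner column $p_a$ lies in $r$. Otherwise we could replace the walk by $p_a,\dots,p_\ell$ when $a\le\ell-3$, and by $p_{\ell-1},p_{\ell-2},p_{\ell-1},p_\ell$ when $a=\ell-1$. Likewise no inner row contains $q$. In particular, neither end of the walk recurs as an inner vertex.

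A repeated inner vertex, or a chord other than $p_0p_\ell$, would also give a shorter walk with at least three edges. None of these replacements creates a new inner vertex, so each would give a shorter spindle.

Pass to the submatrix spanned by $r$, $q$ and the walks. There, every inner vertex of a walk with $\ell\ge5$ has exactly two neighbors. By series reductions we obtain $A\in\mathscr C$ with a spindle whose walks have the form $v_a,s_a,w_a,u_a$ for $a=1,\dots,t$. Let $X$ be the average of the five induced matchings

$$\{(s_a,v_a)\}_{a},\quad\{(u_a,w_a)\}_{a},\quad\{(u_1,q)\},\quad\{(s_1,w_1)\},\quad\{(r,v_1)\}.$$

For each $a$, the five entries of $AX$ along $r\to s_a\to u_a\to u_1\to s_1\to r$ are at least $1/5$. The rows $s_a$ are distinct, so $((AX)^5)_{rr}\ge t/5^5$. Hence $\rho(A)\ge t^{1/5}/5$, and Theorems 1 and 2 finish the proof. □

### 3.4. Applications

1. **Sparse and nearly consecutive matrices.** The walks of a spindle are disjoint, so $\theta$ is at most the largest row sum and at most the largest column sum.

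   Suppose instead that each column has at most $g$ zeros between its first and last one. The second vertices of the walks are rows, and each contains the first column of its own walk only. On either side of $r$, the column whose row is farthest has zeros in the other rows on that side. Thus $\theta\le2g+2$, and the same holds for the transposed condition.

   The single routine $(GEN)$ therefore handles all these families, although direct arguments give better constants for each.

2. **Row-inclusion matrices.** Let $B_t$ have columns $q,v_1,\dots,v_t$, rows $\{q,v_a\}$ for $a=1,\dots,t$, and a last row of ones. It is a row-inclusion matrix, so the multiphase algorithm has ratio $\mathcal H(b_{\max})$.

   Take $t=k^2$, with $k$ copies of $q$ and one copy of each $v_a$. Give the last row demand $k$ and the others demand 1. The copies of $q$ form a minimal solution, and so do the $v_a$. Let $P$ and $Q$ be their values under a nonnegative valid inequality $\alpha x\ge\beta$.

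   One random copy of $q$ together with $k$ random columns $v_a$ is feasible, so $\beta\le(P+Q)/k$. Every such inequality has strength at least $k/2$. By the cost construction in Theorem 1, no rule has ratio below $b_{\max}/2$. Here phases give an exponential improvement.

3. **Minor-closed classes.** On the matrices whose incidence graphs lie in a minor-closed class, $\sigma$ is bounded if and only if the class omits the incidence graph of some $B_t$. Necessity follows from the preceding example.

   For sufficiency, take a spindle of width $t+3$ and discard the at most two walks through $r$ or $q$. Use one walk to make $r$ adjacent to $q$, and contract $t$ others to single edges. This produces the graph of $B_t$ as a minor.

   Hence one phase suffices for outerplanar incidence graphs, but not for all planar graphs of treewidth two.

## 4. CONCLUDING REMARKS AND OPEN PROBLEMS

Whether large demands force the primal-dual method to work in phases is decided, once unit columns are allowed, by a parameter that does not distinguish rows from columns. Our lower bounds concern rules that ignore the costs. They are not hardness results for the underlying problems. Three questions remain.

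1. The proof of Theorem 3 uses a fixed point. Can every polynomial-time routine that finds multipliers for $A$ be converted into one for $A^T$?
2. The lower bound in Theorem 1 uses unit columns. Is $\sigma(A)$ bounded by a function of $R(A)$ alone?
3. For a fixed $p\ge2$, which matrices admit a bounded ratio with $p$ phases, and is that property invariant under transposition?
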